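# Beyond EPEM: How Far Can Multiple Class Monotone Missing Data Be Compressed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EPEM algorithm of Nguyen et al. reduces a multiple class, monotone missing Gaussian dataset to the maximum likelihood estimators (MLEs) of the class means and the common covariance matrix. For complete data, this reduction loses no information. We determine, up to a constant factor, how many bits must be added to it when values are missing. Consider a balanced pattern with $n$ records, $p$ variables and $k$ blocks, and let $K=\min\{k,n/p\}$. If $n\gg p^3$, the MLEs alone are approximately sufficient in Le Cam's sense. If $p\ll n\ll p^3$, their deficiency tends to one, and the number of extra bits that is necessary and sufficient has order
$$Kp^2\log\left(1+\frac{p^3}{nK}\right).$$
This reaches $p^3$, although the model has only $O(p^2)$ parameters. As an application, we prove a memory lower bound for approximately maximizing the likelihood in one pass. When $n\ge kp$ and high accuracy is required, the $O(kp^2)$ numbers stored by EPEM are optimal up to the word length.

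## 1 Introduction

Longitudinal data are often passed on as a summary. For instance, a clinic may report the mean of each patient group and a pooled covariance matrix, without knowing which analyses will follow. If the data are Gaussian and every patient attends every visit, this report is a sufficient statistic. Once patients drop out, it is no longer sufficient, and one may ask what else must be kept.

Nguyen et al. [1] derived closed-form MLEs for multiple class monotone missing data with a common covariance matrix. Their algorithm, EPEM, needs no repeated passes through the data, and they propose its output as the input to discriminant analysis, principal component analysis and hypothesis testing. The output consists of $O(p^2)$ numbers. To obtain it in one pass, however, EPEM keeps a cross-product matrix for each of the $k$ blocks. We study whether the output, or any summary of similar size, can stand in for the data, and whether a better one-pass algorithm can avoid the factor $k$.

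Our contributions are the following: (1) We show that the EPEM output passes from deficiency one to deficiency zero at $n\asymp p^3$; (2) We prove a lower bound on the number of bits that any method must add to this output to make it approximately sufficient; (3) We construct a summary that attains this bound up to a constant factor, including the logarithm; (4) We prove a tradeoff between memory and log-likelihood accuracy for all one-pass algorithms, which holds for data drawn from the model itself.

Section 2 reviews earlier work. Section 3 presents the summary and the matching lower bound, and Section 4 gives the application to one-pass estimation. Sections 5 and 6 discuss the results and conclude. All proofs are in the appendices.

## 2 Related Works

The related literature falls into four groups. The first concerns estimation from monotone samples. Anderson [2] introduced the factorization of the likelihood into regressions, and Nguyen et al. [1] treated any number of classes and blocks. Distributional properties of the MLEs were studied by Kanda and Fujikoshi [3] and by Chang and Richards [4].

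The second group concerns the information lost by an MLE. Fisher [5] and Fraser [6] showed how to recover it in transformation models by conditioning on standardized residuals, and our Theorem 3.1 is an instance of their calculation. Efron [7] related the loss to statistical curvature. Liu and Ihler [8] used curvature to bound from below, in fixed dimension, the error of merging MLEs from several sites. Our Theorem 4.1 concerns a similar task, but allows arbitrary messages and growing dimension.

The third group concerns approximate sufficiency in the sense of Le Cam [9]. The closest work is that of Hayashi and Tan [10]. They show that a regular family with a bounded parameter set of fixed dimension $d$ can be summarized in about $\frac d2\log n$ bits, and no fewer. In that setting, the size of the summary is governed by the number of parameters. We show that this fails by a polynomial factor for monotone data of growing dimension. The scale $n\asymp p^3$ also separates Wishart from Gaussian matrices [11]. That is a different phenomenon, since a complete sample has a sufficient MLE on both sides of that threshold.

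The fourth group concerns memory lower bounds, for example for streaming regression on worst-case inputs [12] and for mean testing with data missing not at random [13]. To our knowledge, neither the size of approximately sufficient summaries nor the memory needed for the MLE has been determined for monotone data of growing dimension.

## 3 Methodology

We first fix the notation, then construct a summary, and finally show that it cannot be shortened. A prime denotes transposition, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{TV}\in[0,1]$ the total variation distance.

### 3.1 Data Partition and Maximum Likelihood Estimators

There are $n$ independent records $x_1,\dots,x_n\in\mathbb R^p$ in $G$ classes. Class $g$ has $n^{(g)}\ge1$ records, each with distribution $N_p(\mu^{(g)},\Sigma)$. The parameter $\theta=(\mu^{(1)},\dots,\mu^{(G)},\Sigma)$ is unrestricted apart from $\Sigma\succ0$.

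The variables form $k\ge2$ consecutive blocks of sizes $p_1,\dots,p_k$. Block $i$ is observed in the records $t\le N_i$, where $n=N_1\ge\dots\ge N_k$. We write $n_j=N_i$ when variable $j$ lies in block $i$. The labels and the pattern are fixed and known, and $X$ denotes the observed data. For a constant $\gamma\ge2$, we use two conditions.

- **(C1)** We have $G\le p$, and at least a fraction $1/\gamma$ of each class is complete.
- **(C2)** The pattern is balanced: $\frac{p}{\gamma k}\le p_i\le\frac{\gamma p}{k}$ for $i\le k$, and $\frac{n}{\gamma k}\le N_i-N_{i+1}\le\frac{\gamma n}{k}$ for $i<k$.

For a record $t$ in class $g$, let $u_t\in\mathbb R^G$ be the $g$th unit vector multiplied by $\sqrt{n/n^{(g)}}$. Thus $\sum_tu_tu_t'=nI$. Put $v_t=(u_t',x_t')'$, and let $v_{t,<j}$ consist of its first $G+j-1$ coordinates. The model is equivalent to the regressions
$$x_{tj}=\beta_j'v_{t,<j}+\sigma_jz_{tj},\qquad j=1,\dots,p,$$
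with independent standard normal $z_{tj}$. The EPEM output $\hat\theta$, being the MLE, corresponds to
$$A_j=\sum_{t\le n_j}v_{t,<j}v_{t,<j}',\qquad \hat\beta_j=A_j^{-1}\sum_{t\le n_j}v_{t,<j}x_{tj},\qquad \hat\sigma_j^2=\frac1{n_j}\sum_{t\le n_j}(x_{tj}-\hat\beta_j'v_{t,<j})^2 .$$

An *$m$-bit extension* of EPEM is a pair $(\hat\theta,M)$, where $M\in\{0,1\}^m$ is a possibly randomized function of $X$. Here $\hat\theta$ is stored exactly and free of charge. The extension is *$\varepsilon$-sufficient* if a randomized decoder can turn it into a dataset $\tilde X$ with
$$\sup_\theta\ \mathrm{TV}\big(\mathrm{Law}_\theta(\tilde X),\mathrm{Law}_\theta(X)\big)\le\varepsilon .$$
Every statistical procedure can then be reproduced from the summary, with all probabilities changed by at most $\varepsilon$. Let $m_\varepsilon$ be the smallest such $m$. The *deficiency* of $\hat\theta$ is the infimum of the $\varepsilon$ for which $m_\varepsilon=0$. Finally, define
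$$K=\min\{k,n/p\},\qquad \Lambda=p^3/n,\qquad R(x)=Kp^2\log(1+x/K).$$

### 3.2 An Approximately Sufficient Summary

Let $\mathcal T$ be the group of lower triangular matrices of order $G+p$ with positive diagonal and leading block $I_G$. It acts on monotone datasets by $v_t\mapsto Tv_t$. We identify $\theta$ with the matrix $T_\theta\in\mathcal T$ whose row $G+j$ is $(-\beta_j',1,0,\dots,0)/\sigma_j$. Define
$$Z=T_\theta X,\qquad a=T_{\hat\theta}X,\qquad U=T_\theta T_{\hat\theta}^{-1}.$$
Then $Z=Ua$. The dataset $Z$ has standard normal entries, $a$ is the data standardized by EPEM, and $U$ is the estimation error. Write row $G+j$ of $U$ as $(\alpha_j',d_j,0,\dots,0)$, where $d_j$ is the diagonal entry.

**Theorem 3.1.** *Assume (C1) and $N_k>G+p$. The law of $(a,U)$ does not depend on $\theta$. Given $a$, all the $\alpha_j$ and $d_j$ are independent, with*
$$\alpha_j\sim N\big(0,A_j(a)^{-1}\big),\qquad n_jd_j^2\sim\chi^2_{n_j-G-j+1}.$$

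The proof is in Appendix B. The theorem shows that EPEM discards the list $\mathbf A(a)=(A_1(a),\dots,A_p(a))$, which describes the precision of its own estimates. We therefore quantize this list in the distance
$$\operatorname{dist}(\mathbf A,\mathbf B)^2=n^{-2}\sum_j\|A_j-B_j\|_F^2 .$$

**Algorithm 3.1** (Extension of EPEM).

1. Input: $X$ and a codebook of at most $2^m$ lists, which depends only on the labels, the pattern and $\varepsilon$.
2. Compute: $\hat\theta$ by EPEM, and $a\leftarrow T_{\hat\theta}X$.
3. Encode: let $M$ be the index of the codeword nearest to $\mathbf A(a)$.
4. Output: $(\hat\theta,M)$.

To decode, draw $\tilde a$ from the conditional law of $a$ given $M$, and return $\tilde X=T_{\hat\theta}^{-1}\tilde a$.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is $C=C(\gamma,\varepsilon)$ such that, under (C1) and $n\ge Cp$, Algorithm 3.1 with a suitable codebook gives*
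$$m_\varepsilon\le C\,R(\Lambda).$$
*If also $n\ge Cp^3$, then $m_\varepsilon=0$.*

We construct the codebook in Appendix C.

### 3.3 A Matching Lower Bound

Our main result is that no encoder and decoder do better, even when $\varepsilon$ is close to one.

**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there is $C=C(\gamma,\varepsilon)$ such that, under (C1), (C2) and $Cp\le n\le p^3/C$, we have $m_\varepsilon\ge R(\Lambda)/C$. Consequently,*
$$m_\varepsilon\asymp Kp^2\log\left(1+\frac{p^3}{nK}\right).$$

The proof is in Appendices D and E. It must handle two difficulties. First, a decoder only has to imitate the law of the data, so it need not reconstruct anything about the actual sample. We design a loss function that forces it to recover the cross-product matrices of many disjoint groups of dropouts. Second, the exact value of $\hat\theta$ contains infinitely many bits. We show that it is worth only $O(p^2)$ bits for this recovery.

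Applying Theorems 3.2 and 3.3 for each fixed $\varepsilon$ gives the threshold for EPEM itself.

**Corollary 3.4.** *Assume (C1) and (C2) with fixed $\gamma$, and let $n/p\to\infty$. The deficiency of $\hat\theta$ tends to $0$ if $p^3/n\to0$, and to $1$ if $p^3/n\to\infty$.*

## 4 Applications in One-Pass Estimation with Monotone Missing Data

Suppose that the data arrive in two independent batches of $n$ records, with the same parameter and the same class sizes. The first batch satisfies (C1) and (C2). The second satisfies (C1), so it may have the same pattern or no missing values at all.

A possibly randomized algorithm reads the first batch, retains $m$ bits in total, reads the second batch, and returns $\tilde\theta$. This covers every one-pass algorithm with $m$ bits of memory. Let $\ell$ be the log-likelihood of all $2n$ records.

**Theorem 4.1 (Memory of One-Pass Algorithms).** *There is $C=C(\gamma)$ with the following property. Let $p\ge C$, $n\ge Cp$ and $0<\tau\le\Lambda/C$. If, for at least one value of $\theta$,*
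$$P_\theta\big(\ell(\tilde\theta)\ge\max\ell-\tau\big)\ge 9/10,$$
*then*
$$m\ge\frac1C\,Kp^2\log\left(1+\frac{p^3}{nK\tau}\right).$$

The proof is in Appendix F. The exact MLE can be computed in one pass from $O(Kp^2)$ real numbers, by keeping either the statistics of EPEM or the raw data. For $\tau\le\Lambda/(CK)$, the theorem shows that order $Kp^2$ bits are necessary. In contrast, $k$ passes need only $O(p^2)$ numbers, since the blocks can be fitted one at a time.

## 5 Discussion

Table 1 lists the main regimes. When each variable is its own block and $n\le p^2$, a summary needs at least a constant number of bits per observed entry. For $n$ between $p^2$ and $p^3$, the number of extra bits decreases as the sample grows.

| Blocks | Sample size | Order of $m_\varepsilon$ |
|---|---|---|
| bounded $k$ | $Cp\le n\le p^3/C$ | $p^2\log(p^3/n)$ |
| $k=p$ | $Cp\le n\le p^2$ | $np\log(1+p^4/n^2)$ |
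| $k=p$ | $p^2\le n\le p^3/C$ | $p^5/n$ |
| any $k$ | $n\ge Cp^3$ | $0$ |

*Table 1: Bits that must be added to the EPEM output.*

At $k=p$ and $n=p^2$, order $p^3$ bits are needed both for approximate sufficiency and for coming within one unit of the maximal log-likelihood in one pass.

These bounds concern preserving all inferences or locating the maximum of the likelihood. They do not imply that the plug-in classifier of [1] performs poorly. Our constants are not optimized, and we do not claim that Algorithm 3.1 runs in polynomial time.

## 6 Conclusion

We have determined, up to constants, how much must be added to the EPEM output for it to replace a balanced monotone dataset. Nothing is needed when $n\gg p^3$. Below this threshold, the addition can exceed the number of parameters by a factor of order $p$, and the same obstruction limits every one-pass algorithm. The limiting deficiency at $n\asymp p^3$ and the memory needed with a few passes remain open.

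## Appendix A. Preliminary Facts

Positive constants $c,C$ may change between occurrences. They depend only on $\gamma$ and, where it is present, on $\varepsilon$. We take $n/p$ sufficiently large. The unobserved entries are regarded as defined on the same probability space as the data. We use four standard facts.

**(F1)** An $r\times d$ standard Gaussian matrix with $r\ge d$ has all its singular values in $[\sqrt r-\sqrt d-y,\ \sqrt r+\sqrt d+y]$ with probability at least $1-2e^{-y^2/2}$ [14, Corollary 5.35].

**(F2)** A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$ (the Gaussian Poincaré inequality [15]).

**(F3)** A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Placing a unit cube at each integer point shows that it contains at most $(C(1+r^2/d))^{d/2}$ such points.

**(F4)** Let $\xi_i$ be adapted to a filtration $(\mathcal F_i)$. Suppose that, on an event $E_i\in\mathcal F_{i-1}$, the conditional density of $\xi_i$ given $\mathcal F_{i-1}$ is at most $b_i$. Successive integration gives, for any set $B$ determined by $\mathcal F_0$,
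$$P\Big(\{(\xi_i)_i\in B\}\cap\bigcap_iE_i\ \Big|\ \mathcal F_0\Big)\le\operatorname{vol}(B)\prod_ib_i .$$

**Lemma 1.** *Assume (C1), and let all $x_t$ be standard normal. With constants depending only on $\gamma$, the event*
$$\mathcal G:\qquad \sum_{t\le N_k}v_tv_t'\succeq cnI,\qquad\sum_{t\le n}v_tv_t'\preceq CnI$$
*has probability at least $1-Ce^{-cn}$. On $\mathcal G$, we have $cnI\preceq A_j\preceq CnI$ for every $j$.*

*Proof.* In either sum, the label block is diagonal with entries in $[n/\gamma,n]$. By (F1) with $y=c\sqrt n$, the Gaussian block has eigenvalues in $[n/(2\gamma),2n]$. The off-diagonal block is a diagonal matrix of norm at most $\sqrt n$ times a $G\times p$ standard Gaussian matrix. By (F1), its norm is at most $\sqrt n(2\sqrt p+y)\le n/(4\gamma)$. ∎

Let $\mathcal G_j\supseteq\mathcal G$ be the event that the same two inequalities hold with $v_{t,<j}$ in place of $v_t$. It depends only on the first $j-1$ variables.

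## Appendix B. Proof of Theorem 3.1

We work on the full-measure set of datasets for which all $A_j$ are invertible and all $\hat\sigma_j>0$. Write $\hat T(X)=T_{\hat\theta}$. Uniqueness of the MLE gives $\hat T(TX)=\hat T(X)T^{-1}$. Hence $a=\hat T(Z)Z$ and $U=\hat T(Z)^{-1}$, whose joint law is free of $\theta$.

The map $z\mapsto(U,a)$ is a homeomorphism onto the product of $\mathcal T$ and the set of standardized datasets. It takes $Tz$ to $(TU,a)$. The map $z\mapsto Tz$ has Jacobian $\prod_jT_{G+j,G+j}^{n_j}$, so the measure $dz/\prod_jd_j^{n_j}$ is invariant. By uniqueness of Haar measure, it is the product of a left Haar measure in $U$ and a measure in $a$.

A left Haar measure on $\mathcal T$ is $dU/\prod_jd_j^{G+j}$, where $dU$ is Lebesgue measure on the free entries. The dataset $a$ has $\hat\beta_j=0$ and $\hat\sigma_j=1$, so
$$\sum_{t\le n_j}z_{tj}^2=\alpha_j'A_j(a)\alpha_j+n_jd_j^2 .$$
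The conditional density of $U$ given $a$ is therefore proportional to
$$\prod_jd_j^{\,n_j-G-j}\exp\left(-\tfrac12\alpha_j'A_j(a)\alpha_j-\tfrac12n_jd_j^2\right),$$
which is the stated law. ∎

## Appendix C. Proof of Theorem 3.2

Let $\kappa\in(0,1)$ be a small constant. In this appendix, only constants written $c_\kappa,C_\kappa$ depend on it.

**(a) Reduction to a covering problem.** Let $Q_{\mathbf A}$ be the law of $U$ in Theorem 3.1 for a list $\mathbf A$. The symmetrized Kullback–Leibler divergence between $Q_{\mathbf A}$ and $Q_{\mathbf B}$ is
$$\tfrac12\sum_j\operatorname{tr}\big((A_j-B_j)B_j^{-1}(A_j-B_j)A_j^{-1}\big).$$
Call a list *regular* if all its matrices are $\succeq cnI$. For regular lists, Pinsker's inequality gives $\mathrm{TV}(Q_{\mathbf A},Q_{\mathbf B})\le C\operatorname{dist}(\mathbf A,\mathbf B)$.

In Algorithm 3.1, we have $T_\theta X=Ua$ and $T_\theta\tilde X=U\tilde a$. The datasets $a$ and $\tilde a$ have the same law and the same index $M$. Given $\tilde a$, the law of $U$ is $\bar Q_M=E[Q_{\mathbf A(a)}\mid M]$. If $\mathbf B_M$ is the chosen codeword, the triangle inequality and convexity bound the decoding error by
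$$E\,\mathrm{TV}(Q_{\mathbf A(a)},\bar Q_M)\le2E\,\mathrm{TV}(Q_{\mathbf A(a)},Q_{\mathbf B_M}).$$
It thus suffices to find regular codewords such that, with probability at least $1-\varepsilon/4$, the list $\mathbf A(a)$ is regular and within $C\kappa$ of one of them.

We may take $X=Z$. Below we impose a bounded number of conditions on $Z$, each failing with probability at most a small multiple of $\varepsilon$. Bounds in expectation become such conditions by Markov's inequality. Datasets satisfying all of them, and $\mathcal G$, are called *typical*.

**(b) The standardizing matrix.** Write $T=\hat T(Z)=\operatorname{diag}(I_G,\hat\sigma_1^{-1},\dots,\hat\sigma_p^{-1})(I-\hat B)$, where $\hat B$ holds the rows $\hat\beta_j'$ padded with zeros. Given the preceding variables, $\hat\beta_j\sim N(0,A_j^{-1})$.

Replace row $\hat\beta_j'$ by zero off $\mathcal G_j$, which changes nothing on $\mathcal G$. The resulting matrix has expected squared Frobenius norm at most $Cp^2/n$. Its bilinear form at two fixed unit vectors is a sum of conditionally centered Gaussians with total conditional variance at most $C/n$. This form exceeds $1/4$ with probability at most $e^{-cn}$. A union bound over two $1/4$-nets, each of size at most $9^{2p}$, gives $\|\hat B\|\le1/2$ outside an event of probability $Ce^{-cn}$.

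Moreover, $n_j\hat\sigma_j^2\sim\chi^2_{n_j-G-j+1}$. So all $\hat\sigma_j^2$ lie in $[1/2,2]$ outside an event of probability $Ce^{-cn}$, and $E\sum_j(\hat\sigma_j^2-1)^2\le Cp^2/n$. For typical data, we may therefore require
$$\|T\|\le3,\qquad\|T^{-1}\|\le3,\qquad\|T-I\|_F^2\le Cp^2/n. \tag{1}$$

We have $A_j(a)=T_jA_j(Z)T_j'$, where $T_j$ is a leading submatrix of $T$. In particular, $\mathbf A(a)$ is regular. Define
$$Y_j=\frac1n\sum_{t\le n_j}(v_tv_t'-Ev_tv_t').$$
By (1) and Lemma 1, two typical datasets $Z,\bar Z$ satisfy
$$\operatorname{dist}(\mathbf A(a),\mathbf A(\bar a))^2\le Cp\|T-\bar T\|_F^2+C\sum_j\|Y_j-\bar Y_j\|_F^2. \tag{2}$$
We also have
$$\sum_{t\le n}E\|v_tv_t'-Ev_tv_t'\|_F^2=2nGp+np(p+1)\le4np^2. \tag{3}$$

**(c) Large samples.** Inequality (2) also holds for the deterministic regular list $(EA_j(Z))_j$, with $\bar T=I$ and $\bar Y_j=0$. By (1) and (3), typical lists lie within $C\sqrt\Lambda$ of it. One codeword therefore suffices when $\Lambda\le\kappa^2$, which proves the last assertion of the theorem. From now on, $\Lambda>\kappa^2$.

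**(d) Rounding at $L$ variables.** Split $\{1,\dots,p\}$ into $L$ intervals, and let $j^\circ$ be the first element of the interval containing $j$. Give $Z$ a *tag* by rounding $T-I$ and the $L$ matrices $Y_{j^\circ}$ entrywise to the grid of step $\delta=\kappa p^{-3/2}$. Datasets with the same tag satisfy
$$p\|T-\bar T\|_F^2+\sum_j\|Y_{j^\circ}-\bar Y_{j^\circ}\|_F^2\le C\kappa^2. \tag{4}$$

The tag is determined by the rounded $T-I$, the last rounded $Y_{j^\circ}$, and the successive differences of the rounded $Y_{j^\circ}$. After division by $\delta$, these form an integer vector of dimension $(L+1)(G+p)^2$. Before rounding, the last matrix and the differences involve disjoint sets of records. By (1) and (3), the squared norm of the vector is typically at most $C_\kappa p^2(\Lambda+L)$. By (F3), the logarithm of the number of typical tags is at most
$$C_\kappa Lp^2\log(2+\Lambda/L). \tag{5}$$

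If the intervals are the $k$ blocks, then $Y_j=Y_{j^\circ}$. If instead they have length at most $2p/L$, each record contributes to $Y_j-Y_{j^\circ}$ for at most $2p/L$ values of $j$. In that case, independence and (3) give
$$E\sum_j\|Y_j-Y_{j^\circ}\|_F^2\le8\Lambda/L. \tag{6}$$

**(e) The case $\min\{k,\Lambda\}\le n/p$.** Take $L=\min\{k,\lceil\Lambda/\kappa^2\rceil\}$. Use the blocks if $L=k$, and intervals of length at most $2p/L$ otherwise. By (2), (4) and (6), typical datasets with the same tag have lists within $C\kappa$. One typical representative per tag gives the codebook.

If $\Lambda\le K$, then (5) is at most $C_\kappa p^2\Lambda\le C_\kappa R(\Lambda)$. If $\Lambda>K$, then $L=k=K$, and (5) is again at most $C_\kappa R(\Lambda)$.

**(f) The case $n/p<\min\{k,\Lambda\}$.** Now $K=n/p<\Lambda$. Take $L=\lceil K\rceil$ intervals of length at most $2p/L$. Add to the tag all $np$ entries of $Z$, rounded to the grid of step $\zeta=\kappa\sqrt{K/\Lambda}\le1$. By (F3), the additional cost for typical data is at most $C_\kappa np\log(2+\Lambda/K)$. This and (5) are both at most $C_\kappa R(\Lambda)$.

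Let $v_t^\flat$ be the rounded records and $Y_j^\flat$ their centered sums. Since $|v_t-v_t^\flat|^2\le p\zeta^2$,
$$\sum_tE\|v_tv_t'-v_t^\flat(v_t^\flat)'\|_F^2\le p\zeta^2\sum_tE(|v_t|+|v_t^\flat|)^2\le Cnp^2\zeta^2 .$$
The argument for (6) now gives
$$E\sum_j\big\|(Y_j-Y_j^\flat)-(Y_{j^\circ}-Y_{j^\circ}^\flat)\big\|_F^2\le C\zeta^2\Lambda/L\le C\kappa^2 .$$
The tag determines every $Y_j^\flat$. By (2) and (4), typical datasets with the same tag again have lists within $C\kappa$. Choosing representatives, and taking $\kappa$ small in terms of $\gamma$ and $\varepsilon$, completes the proof. ∎

## Appendix D. A Small-Ball Bound for the Dropouts

Here we assume (C1) and (C2), and that $p$ is sufficiently large. In Theorem 3.3, the last condition follows from $Cp\le n\le p^3/C$. No constant depends on $L$.

**Lemma 2.** *There is $c_0=c_0(\gamma)>0$ such that the following holds for each integer $1\le L\le\max\{1,c_0K\}$. There are integers $q\ge cp$ and $h\ge cp/L$, a set $J$ of $Lh$ variables, and a partner $j^*>j$ for each $j\in J$, such that:*

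1. *the $2Lh$ variables $j,j^*$ are distinct and larger than $q$;*
2. *$r_j=n_j-n_{j^*}$ satisfies $cn/L\le r_j\le Cn/L$ and $r_j\ge16p$;*
3. *$J$ splits into $h$ chains of size $L$, and within each chain the intervals $(n_{j^*},n_j]$ are disjoint.*

*Proof.* Take $c_0\le1/(16\gamma)$. If $k<16\gamma$, then $L=1$. Put $q=h=\lfloor\min_ip_i/2\rfloor$, $J=\{q+1,\dots,2q\}$ and $j^*=j+p-2q$. Then $j$ is in the first block and $j^*$ is in the last, so $r_j=n-N_k\ge n/(2\gamma)$.

Otherwise $L\le k/(16\gamma)$. Put $q=\lfloor p/2\rfloor$ and $h=\lfloor p/(4L)\rfloor\ge p/(8L)$. For $1\le i\le h$, chain $i$ consists of the variables $q+2lh+i$ with $0\le l<L$, and $j^*=j+h$. By (C2), the number of block boundaries between $j$ and $j^*$ is at least $k/(8\gamma L)-1\ge k/(16\gamma L)$ and at most $1+\gamma k/(4L)$. Hence $r_j\asymp n/L$.

In both cases, $r_j\ge16p$ once $c_0$ is small and $n/p$ is large. ∎

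Let $w_t\in\mathbb R^q$ consist of the first $q$ variables of record $t$, and suppose that the $w_t$ are standard normal. For $j\ge q$ and for $j\in J$, respectively, put
$$W_j=\sum_{t\le n_j}w_tw_t',\qquad\Delta_j=W_j-W_{j^*}.$$
By (F1) with $y=\sqrt p$, the event
$$\mathcal E:\qquad\Delta_j\succeq r_jI/4\quad\text{and}\quad\|\Delta_j-r_jI\|\le5\sqrt{r_jp}\quad\text{for all }j\in J$$
has probability at least $1-2pe^{-p/2}$. It depends only on the incomplete records. Let $q_0=\lfloor q/2\rfloor$.

**Lemma 3.** *Suppose that each matrix $\tilde\Delta_j$ is a function of $(w_t)_{t>n_j}$. Then, for every $y>0$,*
$$P\Big(\mathcal E\cap\Big\{\sum_{j\in J}\|\Delta_j-\tilde\Delta_j\|_F^2\le n^2y\Big\}\Big)\le p\left(\frac{CyL}{\Lambda}\right)^{Lq_0^2/2}.$$

*Proof.* On this event, some chain contributes at most $n^2y/h$. Fix a chain and take its elements in increasing order. For the records in $(n_{j^*},n_j]$, let $F_1$ and $F_2$ be the matrices holding the first $q_0$ and the next $q_0$ variables. Then $F_1'F_2$ is a submatrix of $\Delta_j$.

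Condition on $F_1$ and on $(w_t)_{t>n_j}$. This fixes $\tilde\Delta_j$ and all earlier terms of the chain. If $F_1'F_1\succeq r_jI/4$, as holds on $\mathcal E$, then $F_1'F_2$ is Gaussian with density at most $(CL/n)^{q_0^2/2}$.

Apply (F4) to the corresponding submatrices of $\Delta_j-\tilde\Delta_j$, and (F3) in dimension $Lq_0^2$. The probability for this chain is at most
$$\left(\frac{CL}{n}\cdot\frac{n^2y}{hLq_0^2}\right)^{Lq_0^2/2}\le\left(\frac{CyL}{\Lambda}\right)^{Lq_0^2/2}.$$
There are at most $p$ chains. ∎

We will choose $L$ as follows. Given a small constant $c_1\le c_0$ and a number $x\ge1/c_1$, put $L=\max\{1,\lfloor c_1\min\{K,x\}\rfloor\}$. Then
$$x/L\ge1/c_1\qquad\text{and}\qquad Lp^2\log(x/L)\ge\tfrac{c_1}{4}R(x). \tag{7}$$
Indeed, $\frac{c_1}{2}\min\{K,x\}\le L\le K$. If $K\le x$, use $1+x/K\le(x/L)^2$. If $K>x$, use $R(x)\le p^2x$.

## Appendix E. Proof of Theorem 3.3

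Fix an $\varepsilon$-sufficient $m$-bit extension, and put $\eta=(1-\varepsilon)/16$. Take $L$ as in Lemma 2, and let $\rho=\Lambda/L$.

**(a) A prior.** Let all class means be zero and let $w_t\sim N(0,I_q)$. For $j>q$, let
$$x_{tj}=b_j'w_t+z_{tj},$$
and give the vectors $b_j$ independent $N(0,I_q/n)$ priors. Given $X$, they are independent Gaussians with covariances $(W_j+nI)^{-1}$. Define
$$\Gamma_j=\frac{W_j+nI}{n_j+n},\qquad V_j=\Gamma_j^{-1},\qquad D_j=V_{j^*}-V_j .$$
We always have $V_j\preceq2I$. By (F1), with probability at least $1-\eta$, the event $\mathcal E$ holds and $\|\Gamma_j-I\|\le C\sqrt{p/n}\le1$ for all $j>q$. Call this event $\mathcal E_1$. The identities
$$D_j=V_{j^*}(\Gamma_j-\Gamma_{j^*})V_j,\qquad(n_j+n)(\Gamma_j-\Gamma_{j^*})=(\Delta_j-r_jI)-r_j(\Gamma_{j^*}-I)$$
show that, on $\mathcal E_1$,
$$\|D_j\|\le\lambda:=C\sqrt{p/(nL)}\qquad(j\in J).$$
On $\mathcal E_1$ we also have $V_j\succeq I/2$ for all $j>q$. Note that $\lambda p=C\sqrt\rho$.

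**(b) A loss that reveals $D_j$.** An action consists of estimates $\tilde b_j$, together with symmetric matrices $H_j$ for $j\in J$ satisfying $\|H_j\|\le1$. With $e_j=\sqrt{n_j+n}\,(b_j-\tilde b_j)$, its loss is
$$\mathcal L=\sum_{j\in J}\Big[e_j'(I+H_j)e_j+e_{j^*}'(I-H_j)e_{j^*}+\frac\lambda2\|H_j\|_F^2\Big].$$
The statistician may thus move weight between two regressions, direction by direction. The penalty acts as a quadratic scoring rule [16].

Consider any randomized rule based on $X$, and condition on $X$ and the action. The $e_j$ are then independent with laws $N(\bar e_j,V_j)$ for some $\bar e_j$. Put
$$\mathcal B=\sum_{j\in J}\big[\bar e_j'(I+H_j)\bar e_j+\bar e_{j^*}'(I-H_j)\bar e_{j^*}\big]\ge0,\qquad\mathcal R=\frac1{2\lambda}\sum_{j\in J}\|\lambda H_j-D_j\|_F^2,$$
$$\Psi=\sum_{j\in J}\Big[\operatorname{tr}V_j+\operatorname{tr}V_{j^*}-\frac{\min\{\|D_j\|_F^2,\lambda^2q\}}{2\lambda}\Big].$$
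On $\mathcal E_1$ the truncation is inactive. Completing the square then shows that the conditional mean of $\mathcal L$ is $\Psi+\mathcal R+\mathcal B$.

For $e\sim N(\bar e,V)$ and $0\preceq\Omega,V\preceq2I$,
$$\operatorname{Var}(e'\Omega e)=2\operatorname{tr}\big((\Omega V)^2\big)+4\bar e'\Omega V\Omega\bar e\le32q+16\bar e'\Omega\bar e .$$
Hence the conditional variance of $\mathcal L$ is at most $32p^2+16\mathcal B$.

**(c) Concentration of $\Psi$.** Let $F$ have the rows $w_t'$ for $t\le n_j$. Then
$$dV_j=-\frac{V_j(dF'\,F+F'\,dF)V_j}{n_j+n},\qquad\|FV_j\|^2\le2(n_j+n).$$
So $V_j$ is a $6/\sqrt n$-Lipschitz function of $F$ in Frobenius norm. Each summand of $\Psi$ is a $C\sqrt q$-Lipschitz function of $(V_j,V_{j^*})$. By (F2), $\operatorname{Var}\Psi\le Cp^3/n\le Cp^2$.

We now apply Chebyshev's inequality to $\Psi$ and to $\mathcal L$, and use $\mathcal B-4\sqrt{\mathcal B/\eta}\ge-4/\eta$. For every rule, with probability at least $1-3\eta$, the event $\mathcal E_1$ holds and
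$$\mathcal L\ge E\Psi+\mathcal R-Cp. \tag{8}$$
Now take the particular rule that uses the posterior means, with $H_j=D_j/\lambda$ when $\|D_j\|\le\lambda$ and $H_j=0$ otherwise. It has $\mathcal R=\mathcal B=0$ on $\mathcal E_1$. With probability at least $1-3\eta$, it therefore satisfies
$$\mathcal L\le E\Psi+Cp. \tag{9}$$

**(d) The decoder must recover $D_j$.** Apply this particular rule to the decoded data $\tilde X$. The laws of $(b,X)$ and $(b,\tilde X)$ are within $\varepsilon$, and $\mathcal L$ depends only on $b$ and the action. So (9) still holds with probability at least $1-3\eta-\varepsilon$. The result is also a randomized rule based on $X$, so (8) applies to it.

With probability at least $1-\varepsilon-6\eta$, we conclude that $\mathcal E_1$ holds and
$$\sum_{j\in J}\|\lambda H_j-D_j\|_F^2\le C\lambda p\le C\sqrt\rho. \tag{10}$$
Here $D_j$ belongs to the original data. The matrices $H_j$ depend only on $\hat\theta$, $M$ and the independent random seed $\omega$ of the decoder.

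**(e) The information in $\hat\theta$.** Define $s=(s_1,\dots,s_p)$, with $s_j\in\mathbb R^{G+j}$, by
$$s_j=\Big(\sum_{t\le n_q}v_{t,<j}x_{tj},\ \sum_{t\le n_q}x_{tj}^2\Big)\quad(j\le q),\qquad s_j=\big(n\hat\beta_j,\ n_j\hat\sigma_j^2\big)\quad(j>q).$$
Its dimension $d$ lies in $[p^2/2,2p^2]$. The vector $s$ determines $W_q$. Together with $(w_t)_{t>n_q}$, it also determines $\hat\theta$.

By (F1), the matrix with rows $b_j'$ has norm at most $1/2$ outside an event of probability $2e^{-cn}$. On that set, the records are a well-conditioned linear image of standard ones. By Lemma 1, the event $\mathcal G$, with adjusted constants, has probability at least $1-\eta$ under the prior.

We first locate $s$. Center the last coordinate of each $s_j$ at its mean and the other coordinates at zero. For $j\le q$, the expected squared distance from this center is at most $Cnp$ by direct calculation. For $j>q$, the last coordinate is chi-squared with variance at most $2n$. Given $b$ and the preceding variables, $\hat\beta_j$ is Gaussian with covariance $A_j^{-1}$ and a mean of length $|b_j|$. Thus $E[\mathbf 1_{\mathcal G_j}|n\hat\beta_j|^2]\le Cnp$. By Markov's inequality, there is a fixed ball $\mathcal S$ of radius $Cp\sqrt n$ with
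$$P(\mathcal G\cap\{s\in\mathcal S\})\ge1-2\eta .$$

Next we bound the density of $s$. Let $\mathcal F_0$ be generated by $b$, $\omega$ and the incomplete records. Reveal the complete records one variable at a time. At step $j$, let $F$ be their matrix of regressors $v_{t,<j}'$, and let $y$ be their new column.

On $\mathcal G_j$, the vector $\xi=F'y$ is conditionally Gaussian with covariance $F'F\succeq cnI$. The residual $S=y'y-\xi'(F'F)^{-1}\xi$ is independent of it, and is chi-squared with at least $cn$ degrees of freedom. The conditional density of $(\xi,S)$ is therefore at most $(C/n)^{(G+j)/2}$.

The last coordinate of $s_j$ is $S$ plus a function of $\xi$. Its other coordinates are a translate of $\xi$ if $j\le q$, and of $nA_j^{-1}\xi$ if $j>q$. On $\mathcal G_j$, this change of variables has Jacobian at least $c^{G+j}$. So $s_j$ obeys a density bound of the same form. By (F4), for every set $B$ determined by $\mathcal F_0$,
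$$P(\mathcal G\cap\{s\in B\}\mid\mathcal F_0)\le(C/n)^{d/2}\operatorname{vol}(B). \tag{11}$$
By (F3), $(C/n)^{d/2}\operatorname{vol}(\mathcal S)\le e^{Cp^2}$.

**(f) Counting.** Let $\tilde V_j$ be the Frobenius projection of $V_j+\lambda H_j$ onto the convex set $\{V:I/2\preceq V\preceq2I\}$. Put
$$\tilde\Delta_j=W_j+nI-(n_{j^*}+n)\tilde V_j^{-1}.$$
The same formula with $V_{j^*}$ in place of $\tilde V_j$ gives $\Delta_j$. On $\mathcal E_1$, the matrix $V_{j^*}$ lies in the convex set, so
$$\|\Delta_j-\tilde\Delta_j\|_F\le8n\|V_{j^*}-\tilde V_j\|_F\le8n\|D_j-\lambda H_j\|_F .$$
Thus (10) implies $\sum_j\|\Delta_j-\tilde\Delta_j\|_F^2\le Cn^2\sqrt\rho$.

Now freeze the values of $(s,M,\omega)$. Since $W_j=W_q-\sum_{n_j<t\le n_q}w_tw_t'$, the matrix $\tilde\Delta_j$ becomes a function of $(w_t)_{t>n_j}$ alone. We set it to zero wherever the formulas are undefined. Let $E(s,M,\omega)$ be the event of Lemma 3 for these functions, with $y=C\sqrt\rho$. It depends only on the incomplete records.

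Sum over the values of $M$, and apply (11) to the set of $s\in\mathcal S$ for which $E(s,M,\omega)$ occurs. By Fubini's theorem and Lemma 3,
$$\frac{1-\varepsilon}2=1-\varepsilon-8\eta\le\sum_ME_\omega\int_{\mathcal S}(C/n)^{d/2}\,P\big(E(s,M,\omega)\big)\,ds\le2^me^{Cp^2}p\left(\frac C{\sqrt\rho}\right)^{Lq_0^2/2}.$$
Since $q_0\ge cp$, this gives $m\ge cLp^2\log\rho$ whenever $\rho$ exceeds a sufficiently large constant. Choose $L$ by (7), with $x=\Lambda$ and $c_1$ small. Then $m\ge cR(\Lambda)$. ∎

## Appendix F. Proof of Theorem 4.1

Applying $T_\theta$ preserves log-likelihood differences, so we may assume that all records are standard normal. By averaging, we may also fix the random seed of the algorithm. Take $L$ as in Lemma 2.

**(a) Good first batches.** Call a run *successful* if its log-likelihood gap is at most $\tau$, both batches satisfy $\mathcal G$, and the first satisfies $\mathcal E$. This has probability at least $5/6$. Call a first batch *good* if its conditional probability of success is at least $2/3$. By Markov's inequality, good batches have probability at least $1/2$.

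Let $A_j$ and $B_j$ be the regressor cross-product matrices of the two batches. In this appendix, $\hat\beta_j$ and $\hat\sigma_j$ are the combined MLEs, and $\nu_j$ is the combined number of observations of variable $j$. Maximizing over the residual variances shows that, on a successful run,
$$\tau\ge\sum_j\frac{\nu_j}2\log\left(1+\frac{(\tilde\beta_j-\hat\beta_j)'(A_j+B_j)(\tilde\beta_j-\hat\beta_j)}{\nu_j\hat\sigma_j^2}\right)\ge cn\sum_j\min\{|\tilde\beta_j-\hat\beta_j|^2,1\}.$$
The last step uses $\nu_j\ge cn$, $A_j\succeq cnI$ and $\nu_j\hat\sigma_j^2\le Cn$.

**(b) Two good batches with the same memory state.** Fix two such batches, and mark the quantities of the second one with bars. Follow both by the same random second batch. The two runs give the same output, and both succeed with probability at least $1/3$. In that case, their combined MLEs $\hat\beta_j$ and $\bar\beta_j$ satisfy
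$$\sum_j\min\{|\hat\beta_j-\bar\beta_j|^2,1\}\le C\tau/n. \tag{12}$$

Write the normal equations as
$$(A_j+B_j)\hat\beta_j=g_j+f_j,\qquad(\bar A_j+B_j)\bar\beta_j=\bar g_j+f_j,$$
where $f_j$ comes from the common second batch. Subtracting gives
$$\xi_j:=(\bar A_j+B_j)(\hat\beta_j-\bar\beta_j)=(\bar A_j-A_j)\hat\beta_j+g_j-\bar g_j .$$
Condition on the first $j-1$ variables of the second batch, and suppose that they satisfy $\mathcal G_j$. Then $f_j\sim N(0,B_j)$, so $\hat\beta_j$ is Gaussian with covariance $\succeq cI/n$. Hence $\xi_j$ is Gaussian, and its covariance has trace at least $c\|A_j-\bar A_j\|_F^2/n$.

A Gaussian vector $\xi$ with any mean and covariance trace $v>0$ satisfies $Ee^{-y|\xi|^2}\le(1+2yv)^{-1/2}$ for $y>0$. By Markov's inequality, $P(|\xi|^2<cv)\le1/6$ for a small absolute constant $c$. So, for each $j$, with probability at least $1/6$ both runs succeed and
$$|\hat\beta_j-\bar\beta_j|^2\ge c|\xi_j|^2/n^2\ge c\|A_j-\bar A_j\|_F^2/n^3 .$$
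The right side is at most $Cp/n\le1$. Integrating (12) over the event that both runs succeed therefore gives
$$\sum_j\|A_j-\bar A_j\|_F^2\le Cn^2\tau .$$
For $j>q$, the matrix $W_j$ is a submatrix of $A_j$. It follows that $\sum_{j\in J}\|\Delta_j-\bar\Delta_j\|_F^2\le Cn^2\tau$.

**(c) Counting.** Choose one good representative for each memory state that has one. Apply Lemma 3 with its matrices $\bar\Delta_j$ as deterministic targets, and sum over the states:
$$\frac12\le2^m\,p\left(\frac{C\tau L}{\Lambda}\right)^{Lq_0^2/2}.$$
Choose $L$ by (7), with $x=\Lambda/\tau$ and $c_1$ small. Then $m\ge cLp^2\log(x/L)\ge cR(\Lambda/\tau)$. ∎
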